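\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.0in]{geometry}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title[Edgeworth terms for two-sample $t$-tests with count data]{The number of valid Edgeworth terms for two-sample $t$-tests with count data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many terms of the adjusted Edgeworth expansions of Gerlovina and Hubbard can be valid for two-sample $t$-statistics when the data are integers, so that Cram\'er's condition fails. The populations have a common mean, finite moments of all orders, and three consecutive integers in each support. The sample sizes $n_x,n_y$ are of the same order $n$, and the error is measured on a compact interval that excludes $0$. For the Welch statistic, three terms are uniformly valid for almost all pairs of sample sizes, and four terms never are. For almost all pairs the root mean square error is $n^{-7/4+o(1)}$, and no approximation with bounded derivatives of all orders has a better exponent. If $|n_x-n_y|=O(\sqrt n)$, not even the first term is valid, whereas $|n_x-n_y|\asymp n^{\alpha}$ with $1/2<\alpha<2/3$ gives all three. For the pooled statistic, and the moderated statistic with a fixed prior, the maximum is two terms, attained by sample sizes chosen according to the mean. On an interval around $0$, at most one term can be valid for any of these statistics.
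\end{abstract}

\maketitle

\section{Introduction}

Edgeworth expansions are the usual way to describe how the null distribution of a $t$-statistic departs from normality. Chung \cite{chung} obtained them for one sample, Bhattacharya and Ghosh \cite{BG} justified them for smooth functions of means, and Hall \cite{hall} reduced the moment conditions for Student's statistic to a minimum. Gerlovina and Hubbard \cite{GH} introduced adjusted Edgeworth expansions (AEE), in which certain coefficients depending on the sample sizes are not expanded. This let them compute four correction terms at once for the Welch, pooled and moderated \cite{smyth} statistics. Their two-sample validity theorem \cite[Theorem 4.2]{GH} names no smoothness condition, but it is deduced from the classical theory, which requires one. Counts, scores and rounded measurements do not satisfy that requirement, yet $t$-tests are routinely applied to them.

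For lattice data, smooth expansions usually fail at the first term. The distribution of a standardized mean contains a sawtooth of order $n^{-1/2}$ \cite{esseen}, which can be handled by continuity and Sheppard corrections \cite{KM}. Probabilities of curved regions lead to lattice point problems \cite{yarnold}. Studentizing does not by itself remove the difficulty: G\"otze and van Zwet \cite{GvZ} found an oscillating term of order $n^{-1/2}$ for a self-normalized sum of lattice variables. Results for vectors with a non-lattice coordinate \cite{BS}, or under a weak Cram\'er condition \cite{AP}, do not apply when all observations are integers.

The closest earlier work is by Decrouez and Hall \cite{DH}, to whom we owe the idea that unequal sample sizes can act as smoothing. For unstudentized sums of lattice means, they showed that the one-term expansion is valid when the ratio of the sample sizes stays away from fractions with small denominators, and that it fails for a fixed rational ratio. With two samples their statistic has atoms of order at least $n^{-1}$, so a second term cannot be valid.

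We show that unequal sample sizes and studentization together go well beyond this. For integer-valued populations satisfying the assumptions of section \ref{sec:aee}, and on compact intervals excluding $0$, the largest possible number of valid AEE terms is three for the Welch statistic and two for the pooled and moderated statistics. The Welch statistic attains its maximum for almost all comparable sample sizes, and for these we find the exact exponent, $7/4$, of the root mean square error. The fourth term computed in \cite{GH} is never uniformly valid for such data. The adjusted form of the expansion suits the problem, since a fixed ratio $n_x/n_y$ is precisely what has to be avoided.

The upper bounds use quadratic exponential sums, as in the counting of lattice points under a parabola \cite{popov}. The mean square lower bound uses nearly orthogonal test functions, an idea that goes back to Roth \cite{roth}.

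Section \ref{sec:aee} defines the statistics and their expansions. Section \ref{sec:lattice} reduces the error of AEE to exponential sums. Section \ref{sec:validity} gives the lower bounds and the result for almost all sample sizes, and section \ref{sec:results} gives explicit choices of sample sizes. A discussion follows, and the proofs are in the two appendices.

\section{Adjusted Edgeworth Expansions for Count Data}\label{sec:aee}

Throughout the paper, $X$ and $Y$ are integer-valued random variables with the same mean $\mu$ and finite moments of all orders, and each has three consecutive integers in its support. Their variances $\sigma_x^2,\sigma_y^2$ and higher moments may differ. Poisson and negative binomial distributions qualify, as do binomial distributions with at least two trials.

We observe independent i.i.d.\ samples of sizes $n_x$ and $n_y$. A \emph{design} is a pair $(n_x,n_y)$ whose ratio $\rho=n_x/n_y$ lies in $[1/C_0,C_0]$, where $C_0>1$ is fixed. Put $n=(n_x+n_y)/2$, $b_x=n/n_x$ and $b_y=n/n_y$. The statistics are
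\[
\hat\theta=\frac{\bar X-\bar Y}{\sqrt V},\qquad
V=w_0+w_x\sum_{i=1}^{n_x}(X_i-\bar X)^2+w_y\sum_{i=1}^{n_y}(Y_i-\bar Y)^2,
\]
with coefficients from Table \ref{tbl:stat}, and with $\hat\theta=0$ if $V\le0$. As in \cite{GH}, the prior parameters $d_0$ and $s_0^2$ are constants. Let $F$ be the c.d.f.\ of $\hat\theta$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{lccc}
type & $w_0$ & $w_x$ & $w_y$\\ \hline
Welch, biased & $0$ & $n_x^{-2}$ & $n_y^{-2}$\\ \hline
Welch, unbiased & $0$ & $\dfrac1{n_x(n_x-1)}$ & $\dfrac1{n_y(n_y-1)}$\\ \hline
pooled ($d_0=0$), moderated ($d_0>0$) & $d_0s_0^2w_x$ & $\dfrac{1/n_x+1/n_y}{d_0+n_x+n_y-2}$ & $w_x$\\ \hline
\end{tabular}
\medskip
\caption{The two-sample statistics of \cite{GH}.}\label{tbl:stat}
\end{table}

Let $\bar X_s=n_x^{-1}\sum_i(X_i-\mu)^2-\sigma_x^2$, and define $\bar Y_s$ likewise. Then
\[
nV=A+B_x\big(\bar X_s-(\bar X-\mu)^2\big)+B_y\big(\bar Y_s-(\bar Y-\mu)^2\big),
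\]
where $B_x=nn_xw_x$, $B_y=nn_yw_y$ and $A=nw_0+B_x\sigma_x^2+B_y\sigma_y^2$. The $K$-term AEE is
\[
\tilde F_{n,K}(x)=\Phi(x/r)+\sum_{k=1}^Kn^{-k/2}q_k(x;r)\,\phi(x/r),\qquad r^2=\frac{b_x\sigma_x^2+b_y\sigma_y^2}{A}.
\]
It is the formal Edgeworth expansion built from the Taylor-expanded moments of $\hat\theta$ \cite[Proposition 3.2]{GH}, with $A,B_x,B_y,b_x,b_y$ treated as constants when powers of $n$ are collected.

Let $I$ be a compact interval of positive length, and write
\[
\|h\|_{I,\infty}=\sup_I|h|,\qquad \|h\|_{I,2}=\Big(\int_I|h|^2\Big)^{1/2}.
\]
We say that \emph{$K$ terms are valid on $I$} along a sequence of designs with $n\to\infty$ if
\[
\|F-\tilde F_{n,K}\|_{I,\infty}=o(n^{-K/2}).
\]
The lower bounds apply to any \emph{smooth approximation}. This means a function $G$, allowed to depend on the design and the populations, such that each derivative of $G$ is bounded on $I$ uniformly over designs. Every $\tilde F_{n,K}$ is a smooth approximation, and so is Student's c.d.f.\ with any nonrandom number of degrees of freedom that is at least $1$.

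\section{Lattice Structure of Sampling Distribution}\label{sec:lattice}

We write $e(t)=e^{2\pi it}$, and $\|t\|$ for the distance from a real number $t$ to $\Z$. The notation $a\ll b$ means $a=O(b)$. Constants may depend on all fixed quantities, including a small $\varepsilon\in(0,1/50)$, but not on the design, on $x$, or on summation indices. The size $n$ is always large. A quantity is \emph{negligible} if it is $O(n^{-p})$ for every $p$. A \emph{weight} is a smooth function $W$ on $\R^d$ each of whose derivatives is $O((1+|\cdot|)^{-p})$ for every $p$, with the same uniformity.

The statistic is a function of four integers,
\[
u=\Big(\sum X_i,\ \sum Y_i\Big),\qquad z=\Big(\sum\tbinom{X_i}2,\ \sum\tbinom{Y_i}2\Big).
\]
We use the same letters for points of $\R^4$, and put $y=(y_1,\dots,y_4)=n^{-1/2}\big((u,z)-E(u,z)\big)$. With $\omega=w_y/w_x$ and $L=u_1-\rho u_2$,
\begin{equation}\label{eq:V}
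\bar X-\bar Y=L/n_x,\qquad V=2w_x\big(z_1+\omega z_2-\Pi(u)\big),
\end{equation}
where
\[
\Pi(u)=\frac12\Big(\frac{u_1^2}{n_x}-u_1\Big)+\frac\omega2\Big(\frac{u_2^2}{n_y}-u_2\Big)-\frac{w_0}{2w_x}.
\]
These formulas define $\hat\theta$ on $\R^4$. They also give
\begin{equation}\label{eq:Vy}
nV/A=1+O\big(n^{-1/2}|y|+n^{-1}|y|^2\big).
\end{equation}
Two ratios govern the discreteness: $\rho$ in the numerator and $\omega$ in the denominator. For the Welch statistics $\omega=\rho^2+O(1/n)$, while for the pooled and moderated statistics $\omega=1$.

\begin{prop}\label{prop:local}
Let $\gamma$ be the centered normal density with the covariance matrix of $y$. There is a polynomial $\mathcal P$ with bounded degree and coefficients such that $g=(1+n^{-1/2}\mathcal P)\gamma$ and $f(u,z)=n^{-2}g(y)$ satisfy
\[
\sum_{(u,z)\in\Z^4}|P(u,z)-f(u,z)|\ll n^{-3},\qquad
\int_{\hat\theta>x}f=1-\tilde F_{n,3}(x)+O(n^{-2}),
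\]
uniformly in $x$. Here $P(u,z)$ is the probability of the point $(u,z)$.
\end{prop}

The error of AEE is therefore the difference between a lattice sum and an integral. Let $x\in I\subset(0,\infty)$, and put
\[
\lambda=\lambda(x)=\frac1{2w_xn_x^2x^2}\asymp1,\qquad
L_0=xn_x\sqrt{A/n}\asymp\sqrt n,\qquad R(u)=\lambda L^2+\Pi(u).
\]
When $V>0$, we have $\hat\theta>x$ exactly when $L>0$ and $z_1+\omega z_2<R(u)$. Near the boundary of this region we describe $u$ by the coordinates
\[
\ell=L-L_0,\qquad s=y_2=n^{-1/2}(u_2-n_y\mu).
\]

\begin{prop}\label{prop:reduce}
Let $I\subset(0,\infty)$, and suppose that for some fixed $\delta\in(0,1/2)$
\begin{equation}\label{eq:R}
\|k\rho\|\ge n^{\delta-1/2}\quad\text{for all integers }1\le k\le n^\delta.
\end{equation}
Let $\cK$ be the set of integers $k\ge1$ with $\|k\omega\|\le n^{\varepsilon-1/2}$. Then, for $x\in I$ and $1\le H\le n$,
\[
|F(x)-\tilde F_{n,3}(x)|\ll\frac1{nH}+n^{-3/2}\sum_{k\in\cK,\ k\le H}\ \frac1k\sum_{i=0}^2|\Sigma_{k,i}|,
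\]
where
\[
\Sigma_{k,i}=\sum_{u\in\Z^2}W_{k,i}(\ell,s;\lambda)\,e\big(kR(u)\big).
\]
The functions $W_{k,i}$ and their derivatives in $\lambda$ are weights in $(\ell,s)$.
\end{prop}

The three values of $i$ are treated alike, so we drop this index. The trivial bound is $\Sigma_k\ll\sqrt n$. To improve it we sum along parallel lines, whose direction we are free to choose.

\begin{prop}\label{prop:lines}
Let $v=(v_1,v_2)$ be a pair of coprime positive integers. Put
\[
\eta=v_1-\rho v_2,\qquad J=\frac1{\max(|\eta|,\,v_2/\sqrt n)},\qquad
Q=\lambda\eta^2+\frac12\Big(\frac{v_1^2}{n_x}+\frac{\omega v_2^2}{n_y}\Big),
\]
and suppose that $J\ge1$.
\begin{enumerate}
\item[(a)] We have $|\Sigma_k|\ll n^\varepsilon(nM_k/J)^{1/2}$, where $M_k\ge1$ is the number of integers $d$ with $|d|\le n^\varepsilon J$ and $\|2kQd\|\le n^\varepsilon/J$.
\item[(b)] If $J\|k\,v\cdot\nabla R(u)\|\ge n^\varepsilon k$ for all real $u$ with $|\ell|,|s|\le n^\varepsilon$, then $\Sigma_k$ is negligible.
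\end{enumerate}
\end{prop}

All three propositions are proved in Appendix \ref{app:prop}.

\section{Validity of AEE}\label{sec:validity}

We begin with limits that no choice of expansion can overcome.

\begin{theorem}\label{thm:lower}
Let $G$ be a smooth approximation on $I$, and put $\Delta=\|F-G\|_{I,\infty}$. The following hold along every sequence of designs with $n\to\infty$.
\begin{enumerate}
\item[(a)] For the Welch statistics, $\liminf n^2\Delta>0$. For the pooled and moderated statistics, $\liminf n^{3/2}\Delta>0$.
\item[(b)] If $\rho$ is within $O(n^{-1/2})$ of a fixed rational number, then $\liminf n^{1/2}\Delta>0$.
\item[(c)] If $0$ is an interior point of $I$, then $\liminf n\Delta>0$.
\end{enumerate}
Parts (b) and (c) hold for every statistic in Table \ref{tbl:stat}.
\end{theorem}

Part (a), which comes from the atoms of $F$, allows at most three valid terms for the Welch statistics and at most two for the others. Part (b) rules out even one term for equal sample sizes or any fixed allocation ratio. Part (c) shows why the origin has to be excluded.

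Our main result is that, away from the origin, the Welch statistics typically have all three terms. A set of designs has \emph{density one} if its proportion among designs with $n\le N$ tends to $1$ as $N\to\infty$.

\begin{theorem}\label{thm:typical}
There is a set of designs of density one, not depending on the populations, along which the following hold for both Welch statistics and every $I$ not containing $0$.
\begin{enumerate}
\item[(a)] $\|F-\tilde F_{n,3}\|_{I,\infty}=O(n^{-1.51})$. In particular, three terms are valid on $I$.
\item[(b)] $\|F-\tilde F_{n,3}\|_{I,2}\le n^{-7/4+o(1)}$.
\item[(c)] $\|F-G\|_{I,2}\ge n^{-7/4-o(1)}$ for every smooth approximation $G$.
\end{enumerate}
\end{theorem}

The proofs are in Appendix \ref{app:thm}. For a typical design, neither $\rho$ nor $\omega$ is well approximated by fractions. The trivial bound on $\Sigma_k$ then gives an error of at most $n^{-3/2+o(1)}$, which just fails to justify the third term. The remaining gain comes from cancellation in $\Sigma_k$. In part (a) this cancellation is supplied by the quadratic part of $\Pi$, that is, by centering each sample at its own mean in the variance estimator.

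\section{Results for Specific Designs}\label{sec:results}

\subsection{Welch $t$-tests with nearly equal sample sizes}

By Theorem \ref{thm:lower}(b), an imbalance of order $\sqrt n$ leaves an error of order at least $n^{-1/2}$. A slightly larger imbalance is enough for three terms.

\begin{theorem}\label{thm:near}
Let $0<\kappa<1/6$, and suppose that $|n_x-n_y|\asymp n^{1/2+\kappa}$. For both Welch statistics, every $I$ not containing $0$, and every $\varepsilon>0$,
\[
\|F-\tilde F_{n,3}\|_{I,\infty}=O\big(n^{-7/4+3\kappa/2+\varepsilon}\big).
\]
In particular, three terms are valid on $I$.
\end{theorem}

For example, take two samples from one Poisson distribution and $I=[1,4]$. If $n_y=n_x+\lfloor n_x^{0.5}\rfloor$, then AEE of any order has uniform error at least $cn^{-0.5}$ for some $c>0$ and all large $n$. If $n_y=n_x+\lfloor n_x^{0.55}\rfloor$, then the three-term AEE has uniform error $O(n^{-1.67})$. As $\kappa\downarrow0$, the exponent in Theorem \ref{thm:near} approaches $7/4$, which almost all designs cannot exceed even in mean square.

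\subsection{Pooled and moderated $t$-tests}

Here $\omega=1$, so $\cK$ contains every positive integer. We can still choose the design so that $\Sigma_k$ is negligible for a long initial range of $k$.

\begin{theorem}\label{thm:pooled}
Let $0<\kappa<1/8$. Every sufficiently large total sample size can be split as $n_x+n_y$, in a way that depends only on $\mu$ and $\kappa$ and has $n_x/n_y\to1$, so that
\[
\|F-\tilde F_{n,2}\|_{I,\infty}=
\begin{cases}
O(n^{-3/2+2\kappa})&\text{if $\mu$ is rational},\\
O(n^{-5/4+2\kappa})&\text{otherwise},
\end{cases}
\]
for the pooled and moderated statistics and every $I$ not containing $0$. In particular, two terms are valid on $I$.
\end{theorem}

For rational $\mu$, the limiting exponent $3/2$ is the best possible over all designs and all smooth approximations, by Theorem \ref{thm:lower}(a). Table \ref{tbl:terms} collects the results.

\begin{table}[ht]
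\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
designs & Welch & pooled, moderated\\ \hline
fixed ratio, or $|n_x-n_y|=O(\sqrt n)$ & $0$ & $0$\\ \hline
$|n_x-n_y|\asymp n^\alpha$, $1/2<\alpha<2/3$ & $3$ & at most $2$\\ \hline
almost all & $3$ & at most $2$\\ \hline
best possible & $3$ & $2$\\ \hline
\end{tabular}
\medskip
\caption{Number of valid AEE terms on a compact interval excluding $0$.}\label{tbl:terms}
\end{table}

\section{Discussion}

Under Cram\'er's condition, the two-sample statistics of \cite{GH} differ only in the coefficients of their expansions. For count data they also differ in the order to which a smooth expansion can hold. The Welch statistic gives different weights to the two sums of squares, so it separates samples that the pooled statistic maps to one value. Equal sample sizes remove this effect, and they also place the numerator on a coarse lattice.

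The results are asymptotic and use population moments. We have not tracked constants, so they do not say at what sample size an unbalanced design begins to help. Binary data are excluded, because their sum of squares is determined by their sum.

Although the maximal number of valid terms is settled, some rates are not. For typical Welch designs, we only locate the exponent of the uniform error between $1.51$ and $7/4$. We do not know whether exceptional designs have an exponent above $7/4$; none has one above $2$. Finally, the designs of Theorem \ref{thm:pooled} depend on $\mu$, so they show that the limit of two terms is sharp without giving a rule for an unknown mean.

\appendix

\section{Proofs of Propositions}\label{app:prop}

We use one standard estimate repeatedly. If $W$ is a weight on $\R$, $J\ge1$, and $a,\alpha,\beta$ are real, then for every $p\ge2$
\begin{equation}\label{eq:poisson}
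\sum_{j\in\Z}W\Big(\frac{j-a}J\Big)e\big(\alpha(j-a)+\beta(j-a)^2\big)\ll J\Big(1+\frac{J\|\alpha\|}{1+|\beta|J^2}\Big)^{-p}.
\end{equation}
Indeed, the sum is trivially $O(J)$. By Poisson summation its modulus is also at most $J\sum_m|\widehat{W_\beta}(J(m-\alpha))|$, where $W_\beta(t)=W(t)e(\beta J^2t^2)$, and the $p$th derivative of $W_\beta$ has $L^1$ norm $O((1+|\beta|J^2)^p)$.

\begin{proof}[Proof of Proposition \ref{prop:local}]
We use the local limit theorem \cite[Theorem 22.1]{BR} in the following form. Suppose a $\Z^2$-valued random vector has eight finite moments and the differences of its support points generate $\Z^2$. Then the point probabilities of a sum of $m$ independent copies differ from the six-term Edgeworth density of that sum by $o(m^{-3})$ in $\ell^1(\Z^2)$.

If $j,j+1,j+2$ are in the support of $X$, the differences for $(X,\binom X2)$ include $(1,j)$ and $(1,j+1)$, which generate $\Z^2$. The same holds for $Y$. Taking $f$ to be the product of the two Edgeworth densities proves the first assertion. The covariance matrix of $y$ and its inverse are bounded, so $g$ is a weight.

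The second assertion is the part of the argument of \cite[Lemma 2.1 and proof of Theorem 2]{BG} that does not use Cram\'er's condition. We recall it to show the uniformity. Put $\tau=n^{-1/2}$ and $\xi=\sqrt n(\bar X-\mu,\bar Y-\mu,\bar X_s,\bar Y_s)$, an invertible linear function of $y$. Then
\[
\hat\theta=(\xi_1-\xi_2)\big[A+\tau(B_x\xi_3+B_y\xi_4)-\tau^2(B_x\xi_1^2+B_y\xi_2^2)\big]^{-1/2}.
\]
Regard $(A,B_x,B_y,b_x,b_y)$ as a parameter independent of $\tau$. It ranges over a compact subset of $(0,\infty)^5$. The density $g$ is a normal density times a polynomial in $(\xi,\tau)$, and both factors are smooth in the parameter.

The region $|\xi|>\log n$ contributes negligibly. On its complement, $\hat\theta$ can replace $\xi_1$ as a coordinate. Apply Taylor's formula in $\tau$ and integrate out the other three coordinates. The resulting signed density of $\hat\theta$ is $\sum_{k=0}^3\tau^kp_k(x)\phi(x/r)$, with polynomials $p_k$, up to an error $O(\tau^4)$ in $L^1((1+|x|)^m\,dx)$ for every $m$. The error is uniform in the parameter by compactness.

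Hence, through order $\tau^3$, the moments of this density are obtained by expanding $\hat\theta^m$ in $\tau$ and integrating against $g$. The moments of $g$ agree with those of $y$ through order $\tau^3$, so these are the formal moments that define AEE. A polynomial times a given normal density is determined by its moments. Therefore $\sum_{k=0}^3\tau^kp_k(x)\phi(x/r)=\tilde F_{n,3}'(x)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reduce}]
Fix a smooth function $\chi_0:\R\to[0,1]$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Put $\chi=\chi_0(L/L_0)$ and $\zeta=R(u)-\omega z_2$. The functions $1\{\hat\theta>x\}$ and $\chi\,1\{z_1<\zeta\}$ differ only where $V\le A/(4n)$, and there $|y|\gg\sqrt n$ by \eqref{eq:Vy}. Proposition \ref{prop:local} gives
\begin{equation}\label{eq:diff}
\tilde F_{n,3}(x)-F(x)=\sum_{u,z_2}\chi\sum_{z_1<\zeta}f-\int_{\R^3}\Psi\,du\,dz_2+O(n^{-2}),
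\qquad \Psi=\chi\int_{-\infty}^\zeta f\,dz_1.
\end{equation}

\emph{The boundary.} Put $t=y_4$. Since $\lambda L_0^2=Ez_1+\omega Ez_2-\Pi(Eu)$, on the surface $z_1=\zeta$ we have $y_1=\rho s+(L_0+\ell)/\sqrt n$ and
\[
y_3=\frac{\lambda\ell(L+L_0)}{\sqrt n}+\Big(\mu-\frac12\Big)(y_1+\omega s)+\frac{b_xy_1^2+\omega b_ys^2}{2\sqrt n}-\omega t.
\]
Thus $y$ is a polynomial in $(\ell,s,t)$ whose coefficients, and their derivatives in $\lambda$, are bounded. For $L\ge0$ the same formula gives $|\ell|\ll(1+|y|)^2$. Consequently, if $h$ is a weight on $\R^4$, the restriction of $\chi h(y)$ to this surface is a weight in $(\ell,s,t)$, and so are its derivatives in $\lambda$. The absolute values of such a weight sum to $O(n)$ over $(u,z_2)\in\Z^3$, because $\ell$ runs through a translate of $\Z$ for each $u_2$.

\emph{Summation over $z_1$.} Let $\bar B_j$ be the periodic Bernoulli functions, with $\bar B_1$ left-continuous. The Euler--Maclaurin formula gives
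\[
\sum_{z_1<\zeta}f=\int_{-\infty}^\zeta f\,dz_1+\sum_{j=1}^4\frac{(-1)^j}{j!}\bar B_j(\zeta)\,\partial_{z_1}^{j-1}f\big|_{z_1=\zeta}+O\Big(\int|\partial_{z_1}^4f|\,dz_1\Big).
\]
Multiply by $\chi$ and sum over $(u,z_2)$. The remainder contributes $O(n^{-2})$, and the $j$th boundary term contributes $O(n^{-(j+1)/2})$. So the sum in \eqref{eq:diff} is
\begin{equation}\label{eq:EM}
\sum_{u,z_2}\Psi-n^{-2}\sum_{u,z_2}W_1\bar B_1(\zeta)+\tfrac12n^{-5/2}\sum_{u,z_2}W_2\bar B_2(\zeta)+O(n^{-2}),
\end{equation}
where $W_1,W_2$ are the boundary weights for $h=g$ and $h=\partial_3g$.

\emph{The main term.} In the coordinates $(\ell,s,t)$,
\[
n^{3/2}\Psi=\chi\int_{-\infty}^{y_3}g(y_1,s,y',t)\,dy'.
\]
Each derivative of this function is a weight plus $O((1+|y_1|+|s|+|t|)^{-p})$, so it has $L^1$ norm $O(\sqrt n)$. In these coordinates the character $e(k_1u_1+k_2u_2+k_3z_2)$ has frequency
\[
\big(k_1,\ \sqrt n(k_1\rho+k_2),\ \sqrt n\,k_3\big).
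\]
These frequencies form a lattice whose nonzero vectors have length at least $n^\delta$, by \eqref{eq:R}. Poisson summation and repeated integration by parts show that $\sum\Psi-\int\Psi$ is negligible.

\emph{The boundary terms.} By Vaaler's theorem \cite[Theorem 18]{vaaler}, there are coefficients $|a_k|\le1/|k|$ and $|a_k'|\le1/H$ such that, for all real $\zeta$,
\[
\Big|\bar B_1(\zeta)-\sum_{1\le|k|\le H}a_ke(k\zeta)\Big|\le\sum_{|k|\le H}a_k'e(k\zeta).
\]
We apply this in \eqref{eq:EM}, and in the error we bound $|W_1|$ by the boundary weight $W_0$ of a function $Ce^{-c|y|^2}\ge|g|$. For $\bar B_2$ we truncate the Fourier series at $H$, with error $O(1/H)$. The two boundary terms in \eqref{eq:EM} are then
\[
\ll\frac1{nH}+n^{-2}\sum_{1\le k\le H}\frac1k\sum_{i=0}^2\Big|\sum_{u,z_2}W_i\,e\big(kR(u)-k\omega z_2\big)\Big|.
\]
Finally put $W_{k,i}=n^{-1/2}\sum_{z_2}W_i\,e(-k\omega z_2)$. These functions and their derivatives in $\lambda$ are weights in $(\ell,s)$. By \eqref{eq:poisson} with $J=\sqrt n$ and $\beta=0$, the total contribution of $k\notin\cK$ is negligible.
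\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lines}]
In the $(\ell,s)$-plane, the points $u\in\Z^2$ form a translated lattice of covolume $n^{-1/2}$. The vector $v$ becomes $(\eta,v_2/\sqrt n)$, of length $\asymp1/J$. The lattice lines parallel to it are spaced $\asymp J/\sqrt n$ apart, and $J\le\sqrt n$. So $O(n^{1/2+\varepsilon}/J)$ of them pass within $n^\varepsilon$ of the origin. The others contribute negligibly.

Parametrize each remaining line from its real point $u^*$ nearest the origin. Up to a factor of modulus one, the sum $S$ along the line has the form \eqref{eq:poisson}, with $\alpha=k\,v\cdot\nabla R(u^*)$ and $\beta=kQ$. Since $QJ^2\ll1$, part (b) follows.

For (a), expand $|S|^2$ and group the pairs of indices by their difference $d$. The function $(1+|d|/J)^pW(\cdot+d/J)\overline{W(\cdot)}$ is a weight, and the phase is now linear with slope $2kQd$. By \eqref{eq:poisson} with $p$ large,
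\[
|S|^2\ll J\sum_{d\in\Z}(1+|d|/J)^{-p}\big(1+J\|2kQd\|\big)^{-p}\ll JM_k.
\]
Multiplying $(JM_k)^{1/2}$ by the number of lines gives (a).
\end{proof}

\section{Proofs of Theorems}\label{app:thm}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Proposition \ref{prop:local}, every lattice point with bounded $y$ has probability $\gg n^{-2}$.

(a) Fix an interior point $x$ of $I$. Choose a lattice point within $O(1)$ of
\[
u_1=n_x\mu+xn_x\sqrt{A/n},\qquad u_2=n_y\mu,\qquad z=Ez.
\]
There $y$ is bounded and $\hat\theta=x+o(1)$, so $F$ has a jump $\gg n^{-2}$ inside $I$. If $\omega=1$, the points $(u,z_1+j,z_2-j)$ with $|j|\le\sqrt n$ all give the same value of $\hat\theta$, so the jump is $\gg n^{-3/2}$. Since $G$ is continuous, $\Delta$ is at least half the jump.

(b) Let the rational number be $v_1/v_2$, so that $\eta=v_1-\rho v_2=O(n^{-1/2})$. Put $\nu=v_2n_x\sqrt{A/n}\asymp\sqrt n$. When $V>0$,
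\[
\nu\hat\theta\sqrt{nV/A}=v_2L=v_2u_1-v_1u_2+\eta u_2.
\]
Hence
\[
\nu\hat\theta\equiv\eta n_y\mu+\hat\theta\,\nu\big(1-\sqrt{nV/A}\big)+\eta\sqrt n\,y_2\pmod1.
\]
Every subsequence has a further subsequence on which $\eta\sqrt n$ converges. On it, by the central limit theorem,
\[
\big(\hat\theta,\ \nu(1-\sqrt{nV/A}),\ \eta\sqrt n\,y_2\big)
\]
converges in law to a normal vector $(Z_1,Z_2,Z_3)$ with $Z_1$ nondegenerate. The function $E[e(xZ_2+Z_3)\mid Z_1=x]$ is continuous and never zero. We can therefore choose a smooth $\psi$, supported inside $I$, for which
\[
\big|E\,\psi(\hat\theta)e(\nu\hat\theta)\big|\to\big|E\,\psi(Z_1)e(Z_1Z_2+Z_3)\big|>0.
\]
On the other hand, $\int\psi(x)e(\nu x)\,dG(x)\to0$. Integration by parts bounds the difference of these two integrals by $O(\nu\Delta)$, which proves (b).

(c) Suppose that $n\Delta\to0$ along a subsequence. By (b), $\sqrt n\|k\rho\|\to\infty$ on it for each fixed $k\ge1$. The numbers $\rho u_2$ with $|y_2|\le1$ then become equidistributed modulo $1$, by Weyl's criterion. So there is $u\in\Z^2$ with $|y_2|\le1$ and $L=o(1)$. The points $(u,z)$ with $|y_3|,|y_4|\le1$ have total probability $\gg1/n$. By \eqref{eq:V} and \eqref{eq:Vy}, their values of $\hat\theta$ lie in an interval near $0$ of length $O(|L|/n)=o(1/n)$. The increment of $G$ over that interval is $o(1/n)$, so $\Delta\gg1/n$, a contradiction.
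\end{proof}

In the remaining proofs we take $I\subset(0,\infty)$. Negative intervals follow by replacing $(X,Y)$ with $(-X,-Y)$, which changes none of the designs below. The left limits of $F$ that arise are covered by slightly enlarging $I$.

\begin{proof}[Proof of Theorem \ref{thm:typical}]
It suffices to treat each Welch statistic separately and intersect the two sets of designs. Let $N$ be a power of $2$, and consider the $\asymp N^2$ designs with $N\le n<2N$. We discard $o(N^2)$ of them in two steps.

\emph{First exceptional set.} Let $\mathcal E$ be a union of $m\le N^2$ intervals of total length $|\mathcal E|$. Distinct fractions with denominators at most $4N/j$ differ by at least $(j/4N)^2$. So the number of designs with $\gcd(n_x,n_y)=j$ and $\rho\in\mathcal E$ is
\[
\ll|\mathcal E|N^2/j^2+\min(m,N^2/j^2).
\]
Summing over $j$ gives $O(|\mathcal E|N^2+N\sqrt m)$. The same bound holds for $\omega\in\mathcal E$, because $\sqrt\omega$ equals either $\rho$ or $(2n_x-1)/(2n_y-1)+O(N^{-2})$. Applying it with $m\ll N^{3/2}$ and $|\mathcal E|\ll1/\log N$, we find that all but $o(N^2)$ designs satisfy
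\begin{equation}\label{eq:D}
k\|k\rho\|\ge(\log n)^{-2},\quad k\|k\omega\|\ge(\log n)^{-2}\qquad(1\le k\le n^{3/4}).
\end{equation}

We keep only these designs. They satisfy \eqref{eq:R} with $\delta=1/5$. The elements of $\cK\cap[1,n^{3/4}]$, and the gaps between them, are at least $n^{1/2-2\varepsilon}$. Therefore
\begin{equation}\label{eq:sumK}
\sum_{k\in\cK,\ k\le n^{3/4}}1/k\ll n^{3\varepsilon-1/2}.
\end{equation}
Also, using primes for the coordinates of a second lattice point $u'$,
\begin{equation}\label{eq:sep}
|L-L'|\ge n^{-1/2-2\varepsilon}\qquad\text{if }u\ne u'\text{ and }|s|,|s'|\le n^\varepsilon.
\end{equation}

\emph{Second exceptional set.} For each pair $(k,l)$ of positive integers, use Dirichlet's theorem to fix coprime integers $v_1,v_2$ with
\[
1\le v_2\le N^{1/3},\qquad\big|v_1-v_2\sqrt{l/k}\big|\le N^{-1/3}.
\]
Put $Z=kv_2^2(\sqrt{l/k}+l/k)$, which depends only on $k,l,N$. Say that $(k,l)$ \emph{belongs} to a design if $k\le(2N)^{13/25}$ and $|k\omega-l|\le N^{-12/25}$.

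Suppose that $(k,l)$ belongs to a design. Then \eqref{eq:D} gives $k\gg N^{12/25}(\log N)^{-2}$. Since $\sqrt\omega=\rho+O(1/N)$, we have $k|\rho-\sqrt{l/k}|\ll N^{-12/25}$, and so $|\eta|=|v_1-\rho v_2|\ll N^{-1/3}$. By \eqref{eq:D} again, $v_2\gg N^{1/3}(\log N)^{-2}$. It follows that
\begin{equation}\label{eq:Z}
N\le dZ\le N^{5/4}\qquad(1\le d\le N^{1/25}).
\end{equation}
Moreover $v_1^2=\rho^2v_2^2+O(1)$. In the notation of Proposition \ref{prop:lines}, this gives $J\gg N^{1/6}$ and, uniformly in $x\in I$,
\begin{equation}\label{eq:Q}
2kQ=\frac{kv_2^2(\rho+\omega)}{n_y}+O(kN^{-2/3})=\frac Z{n_y}+O(N^{-11/75}).
\end{equation}

Discard a design if $\|dZ/n_y\|\le N^{-1/10}$ for some $(k,l)$ belonging to it and some integer $1\le d\le N^{1/25}$. To count these designs, fix $k,l,d$ satisfying \eqref{eq:Z}. The function $dZ/n_y$ of $n_y\asymp N$ is monotone, has slope of size $\asymp dZ/N^2$, and passes near $O(dZ/N)$ integers. The number of offending $n_y$ is thus
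\[
\ll\frac{dZ}N\Big(1+\frac{N^{2-1/10}}{dZ}\Big)\ll N^{9/10}.
\]
Given $n_y$, the pair $(k,l)$ belongs to the design for $O(N^{13/25}/k)$ values of $n_x$. Summing over $l\ll k$, over $k\ll N^{13/25}$, and over $d$, we discard $O(N^{9/10+26/25+1/25})=O(N^{1.98})$ designs. The remaining designs have density one.

\emph{Part (a).} Take $H=n^{13/25}$. Each $k\in\cK$ with $k\le H$ is part of a pair $(k,l)$ belonging to the design, and we use the corresponding $v$. For $1\le d\le N^{1/25}$, equation \eqref{eq:Q} gives
\[
\|2kQd\|\ge N^{-1/10}-O(N^{-8/75})>2n^\varepsilon/J.
\]
The integers counted by $M_k$ are therefore more than $N^{1/25}$ apart, and $M_k\ll Jn^{\varepsilon-1/25}$. Proposition \ref{prop:lines}(a) gives $|\Sigma_k|\ll n^{1/2-1/50+2\varepsilon}$. By Proposition \ref{prop:reduce} and \eqref{eq:sumK}, the error is $O(n^{-1.52+5\varepsilon})$ uniformly on $I$. Taking $\varepsilon$ small proves (a).

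\emph{Part (b).} We integrate in $\lambda$, noting that $|d\lambda/dx|\asymp1$. Suppose that $a_u,a_{u'}$ are smooth compactly supported functions of $\lambda$, each satisfying
\begin{equation}\label{eq:amp}
\sup|a^{(j)}|\ll n^{j/2},\qquad\int|a^{(j)}|\,d\lambda\ll n^{(j-1)/2}\qquad(j=0,1,2).
\end{equation}
If $L,L'\asymp\sqrt n$, two integrations by parts give
\begin{equation}\label{eq:gram}
\Big|\int a_u\overline{a_{u'}}\,e\big(k\lambda(L^2-L'^2)\big)\,d\lambda\Big|\ll n^{-1/2}\big(1+k|L-L'|\big)^{-2}.
\end{equation}

With negligible error, $\Sigma_k$ may be restricted to the $O(n^{1+\varepsilon})$ points with $|s|\le n^\varepsilon$ and $L\asymp\sqrt n$. Let $a_u$ be $W_k(L-L_0,s;\lambda)e(k\Pi(u))$ times a fixed smooth cutoff in $x$ that equals $1$ on $I$ and has compact support in $(0,\infty)$. It satisfies \eqref{eq:amp} because $|dL_0/d\lambda|\asymp\sqrt n$. For $k\in\cK$ with $k\le n^{3/4}$ we have $k\ge n^{1/2-2\varepsilon}$, so \eqref{eq:sep} and \eqref{eq:gram} give
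\[
\|\Sigma_k\|_{I,2}^2\ll n^{1+\varepsilon}\,n^{-1/2}\,n^{4\varepsilon}.
\]
Proposition \ref{prop:reduce} with $H=n^{3/4}$, Minkowski's inequality and \eqref{eq:sumK} now give $\|F-\tilde F_{n,3}\|_{I,2}\ll n^{-7/4+6\varepsilon}$.

\emph{Part (c).} By Dirichlet's theorem and \eqref{eq:D}, there is an integer $k$ with
\[
n^{1/2+4\varepsilon}\le k\le n^{1/2+5\varepsilon},\qquad\|k\omega\|\le n^{-1/2-5\varepsilon}.
\]
Let $\mathcal U$ consist of the $u\in\Z^2$ for which $|s|\le1$ and $x_u=L/(n_x\sqrt{A/n})$ lies in the middle third of $I$. It has $\asymp n$ elements. Fix a smooth $\psi\ge0$ supported on $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. For $u\in\mathcal U$ define
\[
T_u(\lambda)=\psi\big(\sqrt n(\lambda-\lambda(x_u))\big)\,e\big(k\lambda L^2+k\Pi(u)\big).
\]
We claim that
\begin{equation}\label{eq:claim}
\Big|\int_IT_u(\lambda(x))\,dF(x)\Big|\gg1/n.
\end{equation}
By \eqref{eq:V} and Proposition \ref{prop:local}, the integral is
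\[
\sum_{u':\,L'>0}\ \sum_zf(u',z)\,T_u\Big(\frac{z_1+\omega z_2-\Pi(u')}{L'^2}\Big)+O(n^{-3}).
\]

For $u'=u$, the phase is $e(k\omega z_2)$, which is a constant of modulus one times $1+O(n^{-5\varepsilon}|y_4|)$. The argument of $\psi$ is $(n/L^2)(y_3+\omega y_4)$ plus a bounded constant, and $y_1,y_2$ are bounded. The sum over $z$ therefore has modulus $\gg1/n$.

Now let $u'\ne u$. Up to a negligible total, we need only consider those $u'$ for which some nonzero summand has $|y|\le n^\varepsilon$. Then $|s'|\le n^\varepsilon$, and $|L-L'|\ll n^\varepsilon$ by \eqref{eq:Vy} and the support of $T_u$. The summand is $n^{-2}$ times a weight in $(y_3,y_4)$ times $e(\nu z_1+\nu\omega z_2)$, where $\nu=kL^2/L'^2$. By \eqref{eq:sep},
\begin{equation}\label{eq:nu}
n^{2\varepsilon-1/2}\ll|\nu-k|\asymp k|L-L'|/\sqrt n\ll n^{6\varepsilon}.
\end{equation}
By \eqref{eq:poisson}, the sum over $z$ is negligible unless $\|\nu\|$ and $\|\nu\omega\|$ are both at most $n^{\varepsilon-1/2}$. In that case the integer $k'$ nearest to $\nu$ would satisfy $|k'-k|\ll n^{6\varepsilon}$ and $\|(k'-k)\omega\|\ll n^{\varepsilon-1/2}$. Then \eqref{eq:D} would force $k'=k$, contradicting the lower bound in \eqref{eq:nu}. This proves \eqref{eq:claim}.

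The corresponding integral against $dG$ is negligible, since $T_u$ has frequency $kL^2\gg n^{3/2}$ and its amplitude varies on the scale $n^{-1/2}$. Let $D$ be $F-G$ regarded as a function on $\lambda(I)$. Integration by parts gives $|\int DT_u'\,d\lambda|\gg1/n$ for every $u\in\mathcal U$.

We can write $T_u'=kn\,a_u(\lambda)e(k\lambda L^2)$ with $a_u$ satisfying \eqref{eq:amp}. By \eqref{eq:sep} and \eqref{eq:gram}, the Gram matrix of the $T_u'$ has absolute row sums $O(k^2n^{3/2})$, and these bound its operator norm. Hence
\[
\frac1n\ll\sum_{u\in\mathcal U}\Big|\int DT_u'\,d\lambda\Big|^2\ll k^2n^{3/2}\,\|F-G\|_{I,2}^2.
\]
Thus $\|F-G\|_{I,2}\gg n^{-5/4}/k\ge n^{-7/4-5\varepsilon}$. The set of designs does not depend on $\varepsilon$, so letting $\varepsilon\downarrow0$ completes (b) and (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:near}]
We may assume $\varepsilon<\kappa$. Take $v=(1,1)$ in Proposition \ref{prop:lines}. Then
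\[
J=1/|1-\rho|\asymp n^{1/2-\kappa},\qquad Q\asymp J^{-2},\qquad\eta':=|\omega-1|\asymp1/J.
\]
Condition \eqref{eq:R} holds with $\delta=\kappa/2$. Take $H=J^2$.

If $k\in\cK$, then $|k\eta'-h|\le n^{\varepsilon-1/2}=o(\eta')$ for an integer $h$. It follows that $h\ge1$, that different $k$ give different $h$, and that $k=h/\eta'+O(1)\asymp hJ$. Put $\vartheta=2Q/\eta'\asymp1/J$. For $|d|\le n^\varepsilon J$,
\[
2kQd=hd\vartheta+O(n^\varepsilon/J).
\]
Every $d$ counted by $M_k$ therefore satisfies $\|hd\vartheta\|\ll n^\varepsilon/J$.

Let $1\le h_0\ll J$. As $m$ runs from $1$ to $h_0n^\varepsilon J$, the numbers $m\vartheta$ increase in steps $\asymp1/J$ through an interval of length $O(h_0n^\varepsilon)$. So only $O(h_0n^{2\varepsilon})$ of them are within $O(n^\varepsilon/J)$ of an integer. Each such $m$ has $O(n^\varepsilon)$ factorizations $m=h|d|$. Including $d=0$, the sum of $M_k$ over the $k\in\cK$ with $h\le h_0$ is $O(h_0n^{3\varepsilon})$. Summing over dyadic ranges of $h$ gives
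\[
\sum_{k\in\cK,\ k\le H}M_k/k\ll n^{4\varepsilon}/J.
\]
Since $M_k^{1/2}\le M_k$, Propositions \ref{prop:reduce} and \ref{prop:lines}(a) yield, uniformly on $I$,
\[
|F-\tilde F_{n,3}|\ll\frac1{nJ^2}+n^{5\varepsilon-1}J^{-3/2}\ll n^{-7/4+3\kappa/2+5\varepsilon}.
\]
As $\varepsilon$ is arbitrary, this is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pooled}]
Let the total sample size be $2n$, and put $m_0=4\lceil n^\kappa\rceil$. If $\mu$ is rational, let $m$ be $m_0$ times the denominator of $\mu$, and put $\beta=n^{2\kappa-1/2}$. Otherwise, use Dirichlet's theorem to choose a positive multiple $m\le m_0n^{1/4}$ of $m_0$ with $\|m\mu\|\le n^{-1/4}$, and put $\beta=n^{2\kappa-1/4}$. In both cases $\beta\to0$ and
\begin{equation}\label{eq:m}
\|m\mu\|+mn^{-1/2}\ll n^{-\kappa}\beta.
\end{equation}
The consecutive odd numbers $v_1=m/2-1$ and $v_2=m/2+1$ are coprime. Define the design by
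\[
n_x=\big\lfloor(2nv_1-\beta\sqrt n)/m\big\rfloor,\qquad n_y=2n-n_x.
\]
Then $\rho\to1$ and
\[
\eta=v_1-\rho v_2=\frac{2nv_1-mn_x}{n_y}=\frac{\beta\sqrt n+O(m)}{n_y}\asymp\frac\beta{\sqrt n}.
\]
Thus $J=\sqrt n/v_2$, and $J\beta\gg n^\kappa$ by \eqref{eq:m}. For $1\le k\le n^{\kappa/2}$ we have $k<v_2$, so
\[
\|k\rho\|\ge(1-k\eta)/v_2\gg n^{-1/4-\kappa}.
\]
Hence \eqref{eq:R} holds with $\delta=\kappa/2$.

Take $\varepsilon<\kappa$. For $|\ell|,|s|\le n^\varepsilon$, since $\omega=1$ and $v_1+v_2=m$,
\[
v\cdot\nabla R(u)=2\lambda L\eta+v_1\Big(\frac{u_1}{n_x}-\frac12\Big)+v_2\Big(\frac{u_2}{n_y}-\frac12\Big)
=2\lambda L\eta+m\mu-\frac m2+O(mn^{\varepsilon-1/2}).
\]
Here $2\lambda L\eta\asymp\beta$ and $m/2\in\Z$. By \eqref{eq:m}, this derivative is an integer plus a positive number of order $\beta$. If $H=c/\beta$ with a small enough constant $c>0$, then
\[
J\|k\,v\cdot\nabla R(u)\|\asymp kJ\beta\gg kn^\kappa\qquad(1\le k\le H).
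\]
By Proposition \ref{prop:lines}(b), all these $\Sigma_k$ are negligible. Proposition \ref{prop:reduce} gives $\|F-\tilde F_{n,3}\|_{I,\infty}\ll\beta/n$. Since $\tilde F_{n,3}-\tilde F_{n,2}=O(n^{-3/2})$, both stated bounds follow.
\end{proof}

\end{document}
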